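\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\HK}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\avg}{\operatorname{avg}}

\title{How Deep Must a Smooth Network Be? Sharp Depth Thresholds for Minimax-Optimal Learning by (Stochastic) Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how deep a wide fully connected network with an analytic activation must be for gradient descent (GD) or stochastic gradient descent (SGD) to learn $p$-smooth functions at the minimax rate. The network starts from the symmetric Gaussian initialization and is trained in the kernel regime. Let $\chi=\E\sigma'(U)^2/\E\sigma(U)^2$ with $U$ standard normal, and let $\Lambda=1+\chi+\dots+\chi^{L-1}$ at depth $L$. For $n$ samples of intrinsic dimension $s$, we prove that after any sufficiently long polynomial training time the worst-case excess risk is $\Lambda^{-p}+\min\{1,\Lambda^{s/2}/n\}$, up to logarithmic factors. If $\chi>1$, as for tanh and GELU, the rate $n^{-2p/(2p+s)}$ is therefore attained, up to such factors, with polynomial width and time at depth $\frac{2\log n}{(2p+s)\log\chi}$. Any fixed fraction less depth requires time $\exp(n^c)$. If $\chi=1$, the threshold depth is polynomial in $n$. If $\chi<1$, as for sigmoid and softplus, polynomial time gives at best a logarithmic rate at every depth. We also show that the width needed for the kernel approximation is polynomial in the depth for a class of activations that includes sigmoid and softplus.
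\end{abstract}

\section{Introduction}
The classical test of a regression method is whether it attains Stone's rate $n^{-2p/(2p+s)}$ for $p$-smooth functions of $s$ variables \cite{stone}. Networks with smooth activations pass this test at constant depth if the empirical risk is minimized globally \cite{liu}. Much less is known about the networks that gradient methods produce from a standard initialization.

The neural tangent kernel (NTK) \cite{jacot} gives access to these networks. Zhou et al.\ \cite{zhou} proved that a smooth deep neural network (DNN) trained by GD or SGD follows kernel GD, and deduced minimax rates under a source condition. For tanh and sigmoid, however, the NTK eigenvalues decay faster than every power \cite{holz}. Under the uniform distribution, a source condition then forces the target to be infinitely differentiable, so no H\"older class is covered. Kohler \cite{kohler} does cover H\"older classes, using many parallel subnetworks and initial weights that grow with $n$. This leaves a basic question open:
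\begin{center}
\emph{Can a single smooth DNN, started from weights of unit variance, attain Stone's rate in polynomial time?}
\end{center}

In \cite{zhou}, depth appears only as a cost, through factors $C_\sigma^L$. For ReLU, depth does not change the function space of the NTK \cite{bietti}. These results might suggest that wide networks gain little from depth, and lead to a second question:
\begin{center}
\emph{Is depth necessary for optimal learning in the kernel regime, and if so, how much?}
\end{center}
We answer both questions. Our contributions are the following.
\begin{itemize}
\item \textbf{The risk as a function of depth.} We prove upper and lower bounds on the worst-case risk of the trained finite-width network that match up to logarithmic factors. They hold for every $p>0$. The inputs need not have a density, and the exponents involve only their intrinsic dimension.
\item \textbf{Sharp depth thresholds.} Attaining Stone's rate in polynomial time takes logarithmic depth if $\chi>1$, takes polynomial depth if $\chi=1$, and is impossible if $\chi<1$. For $\chi>1$ we locate the threshold within an additive $O(\log\log n)$. For inputs of full dimension, $O(n)$ steps of GD suffice at the threshold, whereas $\exp(n^c)$ steps are needed at $99\%$ of that depth.
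\item \textbf{Key technical advances.} We show that the functions reachable in polynomial time have spatial resolution $\Lambda^{-1/2}$, up to logarithmic factors and uniformly in the depth. We also prove a network--kernel approximation with a step size independent of $L$. For sigmoid, softplus and a critically shifted tanh, its width requirement is polynomial in $L$. This addresses the question about depth dependence raised in \cite{zhou}.
\end{itemize}
All lower bounds concern the kernel regime, in which the width exceeds a fixed polynomial of the training horizon. They make no claim about narrower networks.

\section{Related Work}
\paragraph{Minimax rates for gradient-trained networks.}
Rates under source conditions are known for shallow smooth networks \cite{nitanda,nguyen}, deep smooth networks \cite{zhou} and deep ReLU networks \cite{zhourelu}. We use the model of \cite{zhou}, its comparison of three dynamics (network, finite-width kernel, limiting kernel), and its observation that symmetric initialization cancels the gradients of the inner layers. For H\"older classes, \cite{kohler} obtains Stone's rate up to a factor $n^\epsilon$ with parallel sigmoid networks. The extension to manifolds in \cite{kkm} draws first-layer weights of size $n^{1/(2p+s)}\log n$.

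\paragraph{Neural kernels at large depth.}
The ordered, critical and chaotic phases were identified in \cite{poole,schoenholz}. Liang and Tran-Bach \cite{liang}, building on the dual activations of \cite{daniely}, represented deep kernels by Galton--Watson processes and found their scaling window for $\chi>1$. Our analysis starts from this representation. Di Lillo et al.\ \cite{dilillo} computed the growth of the spectral moments of random networks in all three phases. These works do not give risk bounds for trained networks. For ReLU, the idea that depth localizes the kernel was used in \cite{wang} to classify curves. Infinitely deep classifiers are studied in \cite{radha}, and \cite{ren} separates constant from logarithmic depth for a different learning problem.

\paragraph{Smooth kernels.}
Belkin \cite{belkin} showed that a fixed smooth kernel limits what GD can fit in polynomial time. Gaussian kernels overcome such limits when their bandwidth is tuned, and then adapt to the intrinsic dimension \cite{hamm}. We determine when depth supplies such a bandwidth.

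\section{Problem Settings}
Let $d\ge2$ and $\mathcal X=\{x\in\Sph:x_d\ge1/2\}$. Euclidean inputs with $|u|\le1$ are placed in $\mathcal X$ by $u\mapsto(u,1)/\sqrt{1+|u|^2}$. Some such restriction is needed, because a tanh network without biases is an odd function. The sample $S=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, is i.i.d.\ from a law $\rho$ on $\mathcal X\times[-1,1]$ with input marginal $\rho_x$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_x)$, and set
\[
\LL_S(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad
\varepsilon_{\rm risk}(f)=\frac12\|f-f_\rho\|_\rho^2 .
\]
We write $\overline f$ for $f$ clipped to $[-1,1]$.

\subsection{Analyzed Model}
The network has depth $L\ge2$ and even width $m$:
\[
o^0=x,\qquad z^\ell=W^\ell o^{\ell-1},\qquad o^\ell=m^{-1/2}\sigma(z^\ell),\qquad f_W(x)=a^\top o^L .
\]
We absorb the normalizing constant of \cite{zhou} into $\sigma$, so that $\E\sigma(U)^2=1$ for $U\sim N(0,1)$.

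\begin{assumption}[Activation function]\label{ass:act}
The function $\sigma$ is not affine, and there is $B_\sigma\ge1$ with $\|\sigma^{(j)}\|_\infty\le B_\sigma^j\,j!$ for all $j\ge1$.
\end{assumption}
This holds whenever $\sigma'$ is bounded and holomorphic on a strip around $\R$. We assume it throughout. Define
\[
\chi=\E\sigma'(U)^2,\qquad \nu=\E[U\sigma(U)\sigma'(U)],\qquad \omega=\max\{1,\chi,|\nu|\},
\]
\[
\Lambda=\Lambda_L=\sum_{\ell=0}^{L-1}\chi^\ell,\qquad \Omega=L\,\omega^L .
\]
Tanh and GELU have $\chi>1$. Sigmoid and softplus have $\chi<1$ and $\omega=1$. For a suitable constant $b$, the activation $\tanh+b$ has $\chi=\omega=1$. These examples are verified in Appendix~\ref{app:reform}.

\subsection{Learning Algorithms}
All entries of $a$ and $W(0)$ are standard normal. They are independent, except that the last layer is paired: row $r+m/2$ of $W^L(0)$ equals row $r$, and $a_{r+m/2}=-a_r$. Hence $f_{W(0)}=0$. The vector $a$ stays fixed, and all of $W^1,\dots,W^L$ are trained by
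\[
W(k+1)=W(k)-\eta\,\avg_{i\in I_k}\big(f_{W(k)}(x_i)-y_i\big)\nabla f_{W(k)}(x_i),
\]
where $\avg$ is the average over the batch $I_k$. GD takes $I_k=\{1,\dots,n\}$. SGD takes one independent uniform index at each step. After $T$ steps the estimator is $\hat f=\overline{f_{W(T)}}$. We call $\tau=\eta T$ the training horizon.

\subsection{Kernel Regression and Regularity Conditions}
Let $F(t)=\E\sigma(U)\sigma(U')$ for standard normal variables of correlation $t$, and let $F_\ell$ be the $\ell$-th iterate of $F$. The limiting NTK of this model \cite{zhou} is
\[
K(x,x')=F_{L-1}(t)\,F'\big(F_{L-1}(t)\big),\qquad t=\langle x,x'\rangle .
\]
It satisfies $K(x,x)=\chi$. Let $\HK$ be its reproducing kernel Hilbert space (RKHS) on $\Sph$. The kernel iterates with the same batches are
\[
g_0=0,\qquad g_{k+1}=g_k-\eta\,\avg_{i\in I_k}(g_k(x_i)-y_i)K_{x_i}.
\]

\begin{definition}[Distribution class]
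Fix $p>0$, $s\in\{1,\dots,d-1\}$ and $A\ge2$. The class $\mathcal P$ consists of all $\rho$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $f_\rho$ is the restriction of a function in the unit ball of the H\"older space $C^p(\R^d)$;
\item for every $h\in(0,1]$, the support of $\rho_x$ is covered by at most $(A/h)^s$ sets of diameter at most $h$.
\end{enumerate}
\end{definition}
For $s=d-1$ and large $A$, condition (ii) holds for every $\rho_x$. The class does not refer to the kernel. Every estimator has worst-case risk at least a constant times
\[
\phi_n=n^{-2p/(2p+s)},
\]
by the standard bump construction \cite{stone,tsybakov} with labels $\pm1$. We study
\[
\RR=\sup_{\rho\in\mathcal P}\E\,\varepsilon_{\rm risk}(\hat f),
\]
where the expectation is over the sample, the initialization and the batches.

Constants $c,C>0$, including those hidden in $\lesssim$ and $\asymp$, depend only on $(\sigma,d,p,s,A)$. In Theorem~\ref{thm:transfer} and Appendix~\ref{app:transfer} they depend only on $\sigma$. They never depend on $L$.

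\section{Overview of Our Results}
\subsection{Depth Sets the Bias and the Variance}
\begin{theorem}[Informal]
Train a DNN in the kernel regime by GD or SGD, for any sufficiently large polynomial number of steps. Up to logarithmic factors,
\[
\RR\ \asymp\ \Lambda^{-p}+\min\Big\{1,\frac{\Lambda^{s/2}}n\Big\}.
\]
\end{theorem}
This is the familiar risk of a local polynomial estimator with bandwidth $\Lambda^{-1/2}$. Further polynomial training changes it only by logarithmic factors. Thus no stopping time has to be tuned, and training longer cannot compensate for missing depth. The optimum is at $\Lambda\asymp n^{2/(2p+s)}$. Table~\ref{tab} shows what depth this requires.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Phase & Examples & $\Lambda$ & Depth for Stone's rate in polynomial time\\
\midrule
Chaotic, $\chi>1$ & tanh, GELU & $\asymp\chi^L$ & $\frac{2\log n}{(2p+s)\log\chi}+O(\log\log n)$\\[2pt]
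Critical, $\chi=\omega=1$ & $\tanh+b$ & $L$ & $n^{2/(2p+s)}$, up to logarithmic factors\\[2pt]
Ordered, $\chi<1$ & sigmoid, softplus & $\asymp1$ & no depth suffices\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient depth in the kernel regime.}\label{tab}
\end{table}

\subsection{Comparison with Prior Work}
Compared with \cite{zhou}, we replace the source and effective dimension conditions by classical smoothness, and we prove lower bounds for the trained network. Compared with \cite{kohler,kkm}, we use one fully connected network with weights of unit variance, and we lose a power of $\log n$ instead of $n^\epsilon$. Those works allow unbounded labels, which we do not treat. Our lower bound shows that, in the kernel regime, a fully connected sigmoid network at this initial scale cannot reproduce their rates at any depth.

\section{Main Results}
\subsection{A Kernel-to-Network Transfer at Large Depth}
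\begin{theorem}[DNN--kernel approximation]\label{thm:transfer}
There are constants $\eta_0\in(0,\min\{1,1/\chi\}]$ and $C_0$, depending only on $\sigma$, with the following property. Let $\eta\le\eta_0$, $\tau\ge1$, $\delta\in(0,1/2]$ and $m\ge C_0\,d\,\Omega^{30}\tau^5\log(m/\delta)$. With probability at least $1-\delta$ over the initialization, for all samples and all batch sequences,
\[
\max_{k\le T}\|f_{W(k)}-g_k\|_\infty^2\le\frac{C_0\,d\,\Omega^{10}\tau^5\log(m/\delta)}m .
\]
\end{theorem}
When $\omega=1$ we have $\Omega=L$, so the bound is polynomial in the depth. This is needed for the last two rows of Table~\ref{tab}. We have not optimized the exponents.

\paragraph{Proof sketch.}
Multiplying the norms of the layers would lose $C^L$. We instead follow each tangent vector together with its component along the forward signal, which bounds all Jacobians between layers by $C\Omega^4$. Because of the pairing, the inner layers move by only $m^{-1/2}$ times a polynomial in $\Omega$, $\tau$ and $\log(m/\delta)$. The Jacobian bound therefore persists during training. See Appendix~\ref{app:transfer}.

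\subsection{Matching Generalization Bounds}
\begin{definition}[Kernel regime]\label{def:run}
A run of GD or SGD is \emph{admissible} if
\[
\eta\le\eta_0,\qquad\tau\ge1,\qquad m\ge C_0\,d\,\Omega^{30}\tau^5\,n\log(mn),
\]
and, for SGD, also $\eta\tau\le1/n$. A sequence of admissible runs is \emph{polynomial} if $m,T\le n^{O(1)}$.
\end{definition}
Put $B_L=\Lambda^{(d-1)/2}$ if $\chi\ne1$, and $B_L=\Lambda^{(d+1)/2}$ if $\chi=1$.

\begin{theorem}[Risk at depth $L$]\label{thm:main}
Every admissible run of GD or SGD satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\RR\lesssim\Lambda^{-p}+\frac{\Lambda^{s/2}}n\log^{3d}(en\tau\Lambda)+\frac{B_L}\tau$.
\item $\RR\gtrsim\Lambda^{-p}\log^{-6dp}(e\tau\Lambda)$.
\item If $\tau\ge nB_L$, then $\RR\gtrsim\min\{1,\Lambda^{s/2}/n\}$.
\end{enumerate}
Part (b) holds for arbitrary batches and does not need the condition $\eta\tau\le1/n$.
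\end{theorem}

\paragraph{Proof sketch.}
The kernel is a mixture of the kernels $\langle x,x'\rangle^j$, which have bandwidth $j^{-1/2}$. The mixing weights come from the $L$-th generation of a Galton--Watson process. In every phase, the weight beyond $\Lambda\log^3(\Lambda/\epsilon)$ is polynomially small in $\epsilon$. For $\chi\ge1$ there is also substantial weight at $j\asymp\Lambda$. The first fact confines all iterates to a small neighborhood of a space of piecewise polynomials, which bounds the variance from above and the bias from below. The second lets GD fit every pattern at scale $\Lambda^{-1/2}$, which gives the two opposite bounds. See Appendices~\ref{app:resolution} and~\ref{app:risk}.

\subsection{Sharp Depth Thresholds}
\begin{corollary}\label{cor}
Fix $\theta\in(0,1)$. The following hold for GD and SGD and all large $n$, with some $\kappa>0$ independent of $n$.
\begin{enumerate}[label=(\arabic*)]
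\item Let $\chi>1$ and $L^*=\frac{2\log n}{(2p+s)\log\chi}$. At depth $\lceil L^*\rceil$ there are polynomial runs with $\RR\lesssim\phi_n\log^{3d}n$. For GD and $s=d-1$, one can take $T=O(n)$. Conversely, polynomial runs with $\RR\le\phi_n\log^{O(1)}n$ must have $L\ge L^*-O(\log\log n)$. If $L\le(1-\theta)L^*$, admissible runs with this risk must have $T\ge\exp(n^\kappa)$.
\item Let $\chi=1$ and $L^*=n^{2/(2p+s)}$. If $|\nu|\le1$, there are polynomial runs of depth $\lceil L^*\rceil$ with $\RR\lesssim\phi_n\log^{3d}n$. For every $\nu$, polynomial runs with $\RR\le\phi_n\log^{O(1)}n$ must have $L\ge L^*/\log^{O(1)}n$.
\item Let $\chi<1$, with $L$ arbitrary. Polynomial runs have $\RR\ge1/O(\log^{6dp}n)$, and admissible runs with $\RR\le n^{-\theta}$ must have $T\ge\exp(n^\kappa)$. The same holds for every $\chi$ if $L$ is bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
At depth $\lceil L^*\rceil$ in (1) and (2), we have $\Lambda\asymp n^{2/(2p+s)}$ and $\Omega\le n^{O(1)}$. Choose $\tau\asymp B_L/\phi_n$. Take $\eta=\eta_0$ for GD, and a small multiple of $1/(n\tau)$ for SGD. Then $T$ and the smallest admissible $m$ are polynomial, and Theorem~\ref{thm:main}(a) gives the upper bounds. For $\chi>1$ and $s=d-1$ we have $B_L/\phi_n\asymp n$.

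Theorem~\ref{thm:main}(b) can be written as $\Lambda\log^{6d}(e\tau\Lambda)\gtrsim\RR^{-1/p}$. We have $\tau\le T$ and $\Lambda\le\Omega\le m$, so the logarithm is $O(\log n)$ for polynomial runs. Inserting $\Lambda\asymp\chi^L$, $\Lambda=L$ or $\Lambda=O(1)$ gives all the converse statements.
\end{proof}
In case (1), only $O(\log n)$ depths are relevant, and the horizon $\tau\asymp nB_L$ works for every $(p,s)$. Choosing the depth on a validation set \cite[Theorem 7.1]{gyorfi} therefore gives the same rate without knowledge of $p$ or $s$.

\section{Conclusion}
For wide networks with analytic activations, depth determines the resolution that gradient methods reach in polynomial time. The order--chaos transition then decides whether the classical minimax rate is attainable, and at what depth. The chaotic phase needs the fewest layers.

Our results keep the input dimension and the scale of the initialization fixed. It remains open whether feature learning lets a narrower network of bounded depth attain Stone's rate in polynomial time from this initialization. Finding the optimal width and the correct logarithmic factors are further open problems.

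\appendix
\section{Problem Reformulation}\label{app:reform}
Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Mehler's formula gives \cite{daniely,liang}
\[
F(t)=\sum_{j\ge0}\hat\sigma_j^2t^j,\qquad F^{(k)}(t)=\E\,\sigma^{(k)}(U)\sigma^{(k)}(U').
\]
So $F$ is the generating function of a random integer $\xi$ with mean $\chi$. All moments of $\xi$ are finite, and $F''(1)>0$ because $\sigma$ is not affine. Let $(Z_\ell)$ be the Galton--Watson process with offspring $\xi$ and $Z_0=1$, so that $F_\ell(t)=\E t^{Z_\ell}$. Conditioning on $Z_1$ gives $\E[Z_1t^{Z_L}]=F_{L-1}(t)F'(F_{L-1}(t))$. Hence
\begin{equation}\label{eq:mix}
K(x,x')=\sum_{j\ge0}b_j\langle x,x'\rangle^j,\qquad b_j=\E[Z_1\mathbf 1\{Z_L=j\}].
\end{equation}
Since $Z_L\ge1$ implies $Z_1\ge1$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bj}
b_j\ge\PP(Z_L=j)\ \ (j\ge1),\qquad\sum_{j>j_0}b_j\le C\,\PP(Z_L>j_0)^{1/2}.
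\end{equation}

\begin{lemma}\label{lem:iter}
Let $\eta\chi\le1$. For any batches and $k\le T$,
\begin{equation}\label{eq:norm}
\|g_k\|_\HK^2+\eta\sum_{j<k}\avg_{i\in I_j}g_j(x_i)^2\le\tau .
\end{equation}
Moreover, $\E\|g_T^{\rm SGD}-g_T^{\rm GD}\|_\HK^2\le4\chi\eta\tau$, and for every $g\in\HK$,
\begin{equation}\label{eq:opt}
\LL_S(g_T^{\rm GD})\le\LL_S(g)+\|g\|_\HK^2/(2\tau).
\end{equation}
\end{lemma}
\begin{proof}
By Jensen's inequality and $\eta K(x,x)\le1$,
\[
\|g_{k+1}\|_\HK^2-\|g_k\|_\HK^2
\le\eta\avg\big[-2(g_k(x_i)-y_i)g_k(x_i)+(g_k(x_i)-y_i)^2\big]
=\eta\avg\big[y_i^2-g_k(x_i)^2\big].
\]
Summing gives \eqref{eq:norm}.

Let $\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. The difference $e_k=g_k^{\rm SGD}-g_k^{\rm GD}$ satisfies $e_{k+1}=(I-\eta\Sigma)e_k-\eta\zeta_k$, where $\zeta_k$ is the conditionally centered stochastic gradient at $g_k^{\rm SGD}$. If $i_k$ is the sampled index, then $\E\|\zeta_k\|_\HK^2\le2\chi(1+\E g_k^{\rm SGD}(x_{i_k})^2)$. Since $\|I-\eta\Sigma\|\le1$, \eqref{eq:norm} gives $\E\|e_T\|_\HK^2\le\eta^2\sum_k\E\|\zeta_k\|_\HK^2\le4\chi\eta\tau$.

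Finally, \eqref{eq:opt} is the usual bound for GD on a convex $\chi$-smooth function.
\end{proof}

\paragraph{The examples.}
Here we evaluate moments before normalization, and divide by $\E\sigma^2$ to obtain $\chi$ and $\nu$. For tanh, $\hat\sigma_0=0$, so $\xi\ge1$ and $\chi=\E\xi>1$. The shift with $b^2=\E\tanh'(U)^2-\E\tanh(U)^2$ gives $\chi=1$. For GELU, Gaussian integration by parts gives $\E\sigma^2=\frac13+\iota$ and $\E\sigma'^2=\frac13+\frac43\iota$, where $\iota=(2\pi\sqrt3)^{-1}$. For sigmoid, $\E\sigma'^2\le\frac1{16}$ and $\E\sigma^2\ge\frac14$. For softplus, $\E\sigma'^2\le\frac12<\E\sigma^2$.

For every activation, $\nu=\E[(U^2-1)\sigma^2]/(2\E\sigma^2)\ge-1/2$. Sigmoid, softplus and tanh satisfy $z\sigma(z)\sigma'(z)\le\sigma(z)^2$, so $\nu\le1$. Shifting tanh leaves $\E[U\sigma\sigma']$ unchanged and increases $\E\sigma^2$, so it preserves $\nu\le1$.

\section{The Resolution of the Deep Kernel}\label{app:resolution}
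\subsection{Branching Estimates in All Three Phases}
\begin{lemma}\label{lem:gw}
There are constants $c_1,C_1>0$ such that for all $L$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\PP(c_1\Lambda\le Z_L\le C_1\Lambda)\ge c\chi^L/\Lambda$;
\item $\PP(Z_L>C\Lambda\lambda^3)\le2e^{-\lambda}$ for every $\lambda\ge\log(e\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Differentiating $F_\ell=F\circ F_{\ell-1}$ at $1$ gives
\begin{align*}
F_\ell''(1)&=\chi F_{\ell-1}''(1)+F''(1)\chi^{2\ell-2},\\
F_\ell'''(1)&=\chi F_{\ell-1}'''(1)+3F''(1)\chi^{\ell-1}F_{\ell-1}''(1)+F'''(1)\chi^{3\ell-3}.
\end{align*}
The first recursion yields $F_\ell''(1)=F''(1)\chi^{\ell-1}\Lambda_\ell$. By the second, $\chi^{-\ell}F_\ell'''(1)$ increases by at most $C\chi^{\ell-1}\Lambda_\ell$ at step $\ell$. Thus $F_L'''(1)\le C\chi^L\Lambda^2$.

Define $Z^*$ by $\PP(Z^*=j)=j\,\PP(Z_L=j)/\chi^L$. Then $\E Z^*\asymp\Lambda$ and $\E(Z^*)^2\lesssim\Lambda^2$. The Paley--Zygmund and Markov inequalities give $\PP(c_1\Lambda\le Z^*\le C_1\Lambda)\ge c$. On this range $\PP(Z_L=j)\ge\chi^L\PP(Z^*=j)/(C_1\Lambda)$, which proves (i).

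(ii) The $j$-th factorial moment of $\xi$ is $F^{(j)}(1)\le(B_\sigma j)^{2j}$. Hence $\PP(\xi>M)\le(2B_\sigma^2j^2/M)^j$ for $j\le M/2$. With $j=\lceil2\lambda\rceil$ and $M=\lceil2eB_\sigma^2j^2\rceil$, this is at most $e^{-2\lambda}$. Generations $0,\dots,L-1$ contain $\Lambda$ individuals on average. So the probability that one of them has more than $M$ children is at most $\Lambda e^{-2\lambda}\le e^{-\lambda}$.

Off this event, $Z_L$ agrees with the process $\tilde Z_L$ whose offspring is $\min\{\xi,M\}$. Its offspring generating function satisfies $\tilde F''(1+v)\le eF''(1)$ for $0\le v\le1/M$. On that interval,
\[
\tilde F(1+v)\le1+\chi v(1+C'v).
\]
Let $v_0=c/(M\Lambda)$ and $1+v_{\ell+1}=\tilde F(1+v_\ell)$. For small $c$, induction on $\ell\le L$ gives
\[
v_\ell\le\chi^\ell v_0\exp\Big(C'\sum_{i<\ell}v_i\Big)\le\chi^\ell v_0\,e^{2C'\Lambda v_0}\le2\chi^\ell v_0\le1/M,
\]
where we used $\chi^\ell\le(1+\chi)\Lambda$. Therefore $\E(1+v_0)^{\tilde Z_L}\le2$. Markov's inequality gives $\PP(\tilde Z_L>C\lambda M\Lambda)\le e^{-\lambda}$, and $M\lesssim\lambda^2$.
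\end{proof}

\subsection{The RKHS Ball Is Nearly Finite-Dimensional}
\begin{lemma}\label{lem:dim}
Let $\rho\in\mathcal P$ and $\epsilon\in(0,1]$. There is a linear space $V$ of measurable functions, depending on $\rho$ only through $\operatorname{supp}\rho_x$, such that
\[
\dim V\lesssim\Lambda^{s/2}\log^{3d-1}(e\Lambda/\epsilon),
\]
and every $g\in\HK$ is within $\epsilon\|g\|_\HK$ of an element of $V$, uniformly on $\operatorname{supp}\rho_x$.
\end{lemma}
\begin{proof}
Let $r=\lceil C'\log(e\Lambda/\epsilon)\rceil$, with $C'$ large. By \eqref{eq:bj} and Lemma~\ref{lem:gw}(ii), there is $j_0\asymp\Lambda r^3$ with $j_0\ge1$ and $\sum_{j>j_0}b_j\le Ce^{-r}$.

Let $E\subset\Sph$ be compact with diameter at most $j_0^{-1/2}$. For $x,x'\in E$, the quantity $u=1-\langle x,x'\rangle$ lies in $[0,1/(2j_0)]$. For $j\le j_0$, the Taylor polynomial of $(1-u)^j$ of degree $r$ has error at most $(ju)^{r+1}/(r+1)!\le e^{-r}$. Use \eqref{eq:mix} and $\sum_jb_j=\chi$. We obtain a polynomial $Q$, of degree at most $r$ in each argument, with $|K-Q|\le Ce^{-r}$ on $E\times E$.

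Polynomials of degree at most $r$, restricted to $E$, form a space of dimension $N_0\le(r+1)^d$. Choose nodes $w_1,\dots,w_{N_0}\in E$ that maximize the absolute determinant of a basis evaluated at the nodes. By Cramer's rule, the Lagrange polynomials $l_i$ satisfy $|l_i|\le1$ on $E$. For $x\in E$, the signed measure $\mu=\delta_x-\sum_il_i(x)\delta_{w_i}$ annihilates this space. Hence
\[
\Big\|K_x-\sum_il_i(x)K_{w_i}\Big\|_\HK^2=\iint(K-Q)\,d\mu\,d\mu\le C(1+N_0)^2e^{-r}\le\epsilon^2 .
\]
The reproducing property gives $|g-\sum_ig(w_i)l_i|\le\epsilon\|g\|_\HK$ on $E$.

Cover the support by at most $(A\sqrt{j_0})^s$ such sets, and make them disjoint. Let $V$ be the piecewise polynomials of degree at most $r$ on this partition. Then $\dim V\lesssim\Lambda^{s/2}r^{3s/2+d}$, and $3s/2+d\le3d-1$.
\end{proof}

\subsection{Approximation at Scale $\Lambda^{-1/2}$}
\begin{lemma}\label{lem:approx}
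For every $f\in C^p(\R^d)$ there is $g\in\HK$ with
\[
\sup_{\mathcal X}|g-f|\lesssim\Lambda^{-p/2}\|f\|_{C^p},\qquad\|g\|_\HK^2\lesssim B_L\|f\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
If $\chi<1$, then $\Lambda$ is bounded and $g=0$ works. Let $\chi\ge1$.

Equip $\Sph$ with the uniform probability measure. By the Funk--Hecke and Rodrigues formulas \cite{atkinson}, the kernel $\langle x,x'\rangle^j$ acts on spherical harmonics of degree $k$ with eigenvalue
\[
\lambda_{j,k}=2^{-j}\binom j{(j+k)/2}\frac{\Gamma(d/2)\,\Gamma((j+k)/2+1)}{\Gamma((j+k+d)/2)}
\]
if $j-k$ is even and nonnegative, and with eigenvalue $0$ otherwise. For $j\ge1$ and $k\le\sqrt j$ of the same parity, Stirling's formula gives $\lambda_{j,k}\gtrsim j^{-(d-1)/2}$.

One parity of $j$ carries at least half of the probability in Lemma~\ref{lem:gw}(i). Fix that parity, and put $k_0=\lfloor\sqrt{c_1\Lambda}\rfloor$. By \eqref{eq:bj}, the eigenvalues of $K$ in degrees $k\le k_0$ of that parity satisfy
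\begin{equation}\label{eq:eig}
\sum_jb_j\lambda_{j,k}\gtrsim\frac{\chi^L}\Lambda\,\Lambda^{-(d-1)/2}\gtrsim\frac1{B_L}.
\end{equation}

Let $\zeta$ be a fixed smooth function of $x_d$ that equals $1$ for $x_d\ge1/2$ and $0$ for $x_d\le0$. Set $\tilde f(x)=(\zeta f)(x)\pm(\zeta f)(-x)$, with the sign of the chosen parity. Then $\tilde f=f$ on $\mathcal X$. Let $g$ be a best uniform approximation of $\tilde f$ on $[-1,1]^d$ by polynomials of degree at most $k_0$. After symmetrization, $g$ has the chosen parity. On the cube, $|g|\le2\|\tilde f\|_\infty$, and Jackson's theorem \cite{bagby} gives $|g-\tilde f|\lesssim(k_0+1)^{-p}\|f\|_{C^p}$. On the sphere, $g$ involves only the degrees covered by \eqref{eq:eig}. Therefore $\|g\|_\HK^2\lesssim B_L\|g\|_{L^2(\Sph)}^2\lesssim B_L\|f\|_\infty^2$.
\end{proof}

\section{Proof of the Kernel-to-Network Transfer}\label{app:transfer}
For matrices, $\|\cdot\|$ is the operator norm. Parameter displacements and gradients are measured in the Frobenius norm $\|\cdot\|_F$. A subscript $0$ denotes initialization. Put $D^\ell=\operatorname{diag}\sigma'(z^\ell)$ and
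\[
G^\ell=m^{-1/2}D^\ell W^\ell,\qquad J^{\ell,k}=G^\ell\cdots G^{k+1}\quad(1\le k\le\ell<L),
\]
with $J^{k,k}=I$. Let $\psi(x)=\nabla f_{W(0)}(x)$ and $K^m(x,x')=\langle\psi(x),\psi(x')\rangle$. We assume the conditions of Theorem~\ref{thm:transfer} with $C_0$ large, and abbreviate $\varsigma=\log(m/\delta)$.

\subsection{Bounds at Initialization}
\begin{lemma}\label{lem:init}
With probability at least $1-\delta$,
\begin{equation}\label{eq:basic}
\max_\ell\|W^\ell(0)\|\le C\sqrt m,\qquad\|a\|\le C\sqrt m,\qquad\|a\|_\infty\le C\sqrt\varsigma,
\end{equation}
and, for all inputs and all $1\le k\le\ell<L$,
\[
\|o_0^\ell\|\le2,\qquad\|J_0^{\ell,k}\|\le H:=C\Omega^4,\qquad\|K^m-K\|_\infty^2\le Cd\,\Omega^5\varsigma/m .
\]
\end{lemma}
\begin{proof}
The bounds \eqref{eq:basic} are standard \cite{vershynin}, and we allow them failure probability $\delta/2$. We omit the subscript $0$ in this proof. Let $u=C'\sqrt{dL\varsigma/m}$ and $u_*=c'\Omega^{-3}$, with $C'$ large and $c'$ small. The width condition gives $u\le u_*$.

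We expose the layers in order. Given the earlier layers and the bounds already obtained for them, each average below has i.i.d.\ terms with bounded subexponential norm. In Step 3 this holds after dividing by the appropriate power of $\|v_\ell\|$. By Bernstein's inequality, a deviation of size $t\le1$ has probability at most $2e^{-cmt^2}$. We first work with fixed inputs.

\emph{Step 1: norms.} Let $q_\ell=\|o^\ell\|^2$. Its conditional mean is $\Psi(q_{\ell-1})$, where $\Psi(q)=\E\sigma(\sqrt q\,U)^2$. The function $\Psi$ is smooth on $[1/2,2]$, with $\Psi(1)=1$ and $\Psi'(1)=\nu$. Allowing deviation $u$, the errors $e_\ell=|q_\ell-1|$ obey
\[
e_\ell\le(\omega+Ce_{\ell-1})e_{\ell-1}+u,\qquad e_0=0 .
\]
We have $2C\Omega u\le1/(2L)$ and $(1+1/(2L))^L\le2$. Induction gives $e_\ell\le2\Omega u$ for $\ell<L$.

\emph{Step 2: the kernel.} Let $t_\ell=\langle o^\ell(x),o^\ell(x')\rangle$. The preactivations of layer $\ell$ have variances $1+O(\Omega u)$ and correlation $t_{\ell-1}+O(\Omega u)$. The function $\sigma$ is Lipschitz, and $F$ is $\chi$-Lipschitz on $[-1,1]$. Allowing deviation $u$, we get
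\[
|t_\ell-F_\ell(t_0)|\le\chi|t_{\ell-1}-F_{\ell-1}(t_0)|+C\Omega u .
\]
Hence $|t_{L-1}-F_{L-1}(t_0)|\le C\Omega^2u$. The pairing gives
\begin{equation}\label{eq:cancel}
W^L(0)^\top D_0^L\,a=0 .
\end{equation}
So $\psi$ vanishes on the first $L-1$ layers, as noted in \cite{zhou}, and
\[
K^m(x,x')=t_{L-1}\cdot\frac2m\sum_{r\le m/2}a_r^2\,\sigma'(z_r^L(x))\,\sigma'(z_r^L(x')).
\]
Since $\sigma'$ and $F'$ are Lipschitz, the same argument gives $|K^m(x,x')-K(x,x')|\le C\Omega^2u$.

\emph{Step 3: one tangent vector.} Fix $k$ and a unit vector $v\in\R^m$. Let
\[
v_\ell=J^{\ell,k}v,\qquad\alpha_\ell=\langle v_\ell,o^\ell\rangle,\qquad\beta_\ell=\|v_\ell\| .
\]
For row $w_r$ of $W^{\ell+1}$, put $X_r=\langle w_r,o^\ell\rangle$ and $Y_r=\langle w_r,v_\ell\rangle$. Then
\[
\alpha_{\ell+1}=\frac1m\sum_r\sigma(X_r)\sigma'(X_r)Y_r,\qquad\beta_{\ell+1}^2=\frac1m\sum_r\sigma'(X_r)^2Y_r^2 .
\]
Conditionally, $Y_r$ equals $(\alpha_\ell/q_\ell)X_r$ plus an independent centered Gaussian of variance at most $\beta_\ell^2$. By Step 1, the first average has mean $(\nu+O(\Omega u))\alpha_\ell$. The second has mean at most $(\chi+C\Omega u)\beta_\ell^2+C\alpha_\ell^2$. Allow deviations $u_*\beta_\ell$ and $u_*\beta_\ell^2$. Using $|\alpha_\ell|\le2\beta_\ell$, we obtain
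\[
|\alpha_{\ell+1}|\le\omega|\alpha_\ell|+C\Omega u_*\beta_\ell,\qquad
\beta_{\ell+1}\le(\omega+C\Omega u_*)\beta_\ell+C_2|\alpha_\ell| .
\]
Set $\Phi_\ell=\beta_\ell+C_2L|\alpha_\ell|$. For small $c'$ these inequalities give $\Phi_{\ell+1}\le(\omega+1/L)\Phi_\ell$. Since $\Phi_k\le CL$, it follows that $\|J^{\ell,k}v\|\le C\Omega$. On the event of Step 1, this fails with probability at most $CLe^{-cmu_*^2}$.

\emph{Step 4: operator norms.} We use the block argument of \cite{allen}. Split the coordinates into at most $C\Omega^6$ blocks of size at most $c''mu_*^2$. The unit sphere of a block of size $b$ has a $1/2$-net with at most $5^b$ points. For small $c''$, Step 3 holds for all these points and all $k$, except with probability $CmL^2e^{-cmu_*^2/2}$. The restriction of $J^{\ell,k}$ to each block then has norm at most $C\Omega$. The Cauchy--Schwarz inequality over the blocks gives $\|J^{\ell,k}\|\le C\Omega^4$.

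\emph{Step 5: all inputs.} Under \eqref{eq:basic}, the maps $o^\ell$, $J^{\ell,k}$, $K^m$ and $K$ are Lipschitz in the inputs with constant at most $m^{CL}$. Take a net of $\Sph$ with mesh $m^{-CL-1}$. It has $\exp(O(dL\log m))$ pairs of points. Since $mu_*^2\ge mu^2=C'^2dL\varsigma$, a union bound over the net costs at most $\delta/2$ for large $C'$. Passing from the net to the sphere adds $O(1/m)$. Finally, $\Omega^4u^2\le Cd\,\Omega^5\varsigma/m$.
\end{proof}

\subsection{Stability of the Gradient}
Let $R=2\sqrt\tau$ and $\varrho=c(LH)^{-2}$, with $c$ small. Define the convex set
\[
\mathcal N=\big\{W:\ \|W^L-W^L(0)\|_F\le R,\quad\|W^\ell-W^\ell(0)\|_F\le\varrho\ \text{ for }\ell<L\big\}.
\]
\begin{lemma}\label{lem:grad}
On the event of Lemma~\ref{lem:init}, all $W\in\mathcal N$ and all inputs satisfy
\[
\|\nabla f_W(x)-\psi(x)\|_F\le\gamma:=CLHR\sqrt{\varsigma/m}.
\]
\end{lemma}
\begin{proof}
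Let $\Delta=W-W(0)$, and consider the weights $W(0)+t\Delta$. Let $t^*\le1$ be the largest time up to which $\|o^\ell\|\le3$ and $\|J^{\ell,k}\|\le3H$ for all $k\le\ell<L$. For $t\le t^*$ and $\ell<L$,
\[
\frac{d}{dt}o^\ell=m^{-1/2}\sum_{k\le\ell}J^{\ell,k}D^k\Delta^ko^{k-1},\qquad\text{so}\qquad\|o^\ell-o_0^\ell\|\le\frac{CLH\varrho}{\sqrt m}.
\]
By \eqref{eq:basic}, $\|z^\ell-z_0^\ell\|\le CLH\varrho$. Since $\sigma'$ is Lipschitz, also $\|G^\ell-G_0^\ell\|\le CLH\varrho$. The identity
\[
J^{\ell,k}-J_0^{\ell,k}=\sum_{j=k+1}^\ell J^{\ell,j}(G^j-G_0^j)J_0^{j-1,k}
\]
gives $\|J^{\ell,k}-J_0^{\ell,k}\|\le CL^2H^3\varrho\le H$. The inequalities defining $t^*$ are thus strict at $t^*$, and so $t^*=1$.

In the last layer, $\|z^L-z_0^L\|\le CR$, and hence $\|(D^L-D_0^L)a\|\le CR\sqrt\varsigma$. Therefore $\nabla_Lf_W=m^{-1/2}D^La\,(o^{L-1})^\top$ differs from its initial value by at most $CR\sqrt{\varsigma/m}$. By \eqref{eq:cancel}, the backward vector
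\[
\mathbf b=m^{-1/2}(W^L)^\top D^La=m^{-1/2}\big[(\Delta^L)^\top D^La+W^L(0)^\top(D^L-D_0^L)a\big]
\]
has norm at most $CR\sqrt\varsigma$. For $\ell<L$, the gradient $\nabla_\ell f_W=m^{-1/2}D^\ell(J^{L-1,\ell})^\top\mathbf b\,(o^{\ell-1})^\top$ then has norm at most $CHR\sqrt{\varsigma/m}$, and its initial value is zero. Summing over the layers completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
Work on the event of Lemma~\ref{lem:init}. There $\|\psi(x)\|_F\le C_\psi$ for a constant $C_\psi$ depending only on $\sigma$. Set $\eta_0=1/\max\{1,\chi,C_\psi^2\}$. The width condition gives $\gamma\le1$.

\paragraph{(1) The network and its linearization.}
Let $\theta_k=W(k)-W(0)$. Let $\theta_k^{\rm lin}$ be the iterates of the linear model $\langle\psi(\cdot),\theta\rangle$, started at zero and run with the same batches. Put $g_k^m=\langle\psi(\cdot),\theta_k^{\rm lin}\rangle$. The proof of \eqref{eq:norm} gives $\|\theta_k^{\rm lin}\|_F\le\sqrt\tau$. Also, $\theta_k^{\rm lin}$ vanishes on the first $L-1$ layers.

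Suppose that $W(0),\dots,W(k)\in\mathcal N$. For $j\le k$, Lemma~\ref{lem:grad} gives
\[
\|f_{W(j)}-\langle\psi,\theta_j\rangle\|_\infty\le2R\gamma,\qquad\|f_{W(j)}\|_\infty\le CR .
\]
The batch gradients of the network and of the linear model at $\theta_j$ therefore differ by at most $CR\gamma$. The update map of the linear model is nonexpansive, so
\[
\|\theta_{k+1}-\theta_{k+1}^{\rm lin}\|_F\le C\tau R\gamma\le CLH\tau^2\sqrt{\varsigma/m}\le\varrho .
\]
The last inequality follows from the width condition and $(LH)^6\le C\Omega^{30}$. Hence $W(k+1)\in\mathcal N$. By induction, for all $k\le T$,
\[
\|f_{W(k)}-g_k^m\|_\infty^2\le C\Omega^{10}\tau^4\varsigma/m .
\]

\paragraph{(2) The two kernels.}
This step extends the stability bound of \cite{zhou} to arbitrary batches, at the cost of a factor $\sqrt\tau$. Define $\tilde g_k\in\HK$ by $\tilde g_0=0$ and
\[
\tilde g_{k+1}=\tilde g_k-\eta\avg_{i\in I_k}(g_k^m(x_i)-y_i)K_{x_i}.
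\]
The iterates $g_k^m$ obey this recursion with $K^m$ in place of $K$, and $\|g_k^m\|_\infty\le C\sqrt\tau$. Thus $\|\tilde g_k-g_k^m\|_\infty\le C\tau^{3/2}\|K^m-K\|_\infty$. With $\Sigma_k=\avg_{i\in I_k}K_{x_i}\otimes K_{x_i}$,
\[
\tilde g_{k+1}-g_{k+1}=(I-\eta\Sigma_k)(\tilde g_k-g_k)+\eta\avg_{i\in I_k}(\tilde g_k-g_k^m)(x_i)K_{x_i}.
\]
Since $\|I-\eta\Sigma_k\|\le1$, we get $\|\tilde g_k-g_k\|_\HK\le C\tau^{5/2}\|K^m-K\|_\infty$. Lemma~\ref{lem:init} then gives $\|g_k^m-g_k\|_\infty^2\le Cd\,\Omega^5\tau^5\varsigma/m$. Combining (1) and (2) proves the theorem.\qed

\section{Proofs of the Generalization Bounds}\label{app:risk}
\subsection{Reduction to the Kernel Iterates}
Apply Theorem~\ref{thm:transfer} with $\delta=1/n$. Clipping is $1$-Lipschitz and bounded, so
\begin{equation}\label{eq:reduce}
\E\|\hat f-\overline{g_T}\|_\infty^2\lesssim1/n .
\end{equation}
For admissible SGD, Lemma~\ref{lem:iter} allows us to replace $g_T$ by $g_T^{\rm GD}$ in \eqref{eq:reduce}. The risks of $\hat f$ and of the clipped kernel iterate therefore agree up to a factor $2$ and an additive $C/n$. Since $\RR\gtrsim\phi_n\ge1/n$, such additive terms can also be discarded in the lower bounds.

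We use two standard facts about a linear space $V$ of dimension at most $N$, where $N\ge1$, and its clipped version $\overline V$. First, for any probability measure and $\epsilon\le1/4$, an $\epsilon$-separated subset of $\overline V$ in $L^2$ has cardinality at most
\begin{equation}\label{eq:pack}
(C/\epsilon)^{CN}
\end{equation}
by \cite[Theorems 9.4 and 9.5]{gyorfi}. Second, integrating the tail bound of \cite[Theorem 11.4]{gyorfi} with these covering numbers gives
\begin{equation}\label{eq:dev}
\E\sup_{f\in\overline V}\Big\{\varepsilon_{\rm risk}(f)-2\big(\LL_S(f)-\LL_S(f_\rho)\big)\Big\}\lesssim\frac{N\log n}n .
\end{equation}

For the lower bounds we use the patch
\[
\mathcal M=\Big\{\big(u,0,\dots,0,\sqrt{1-|u|^2}\big):u\in[0,(2\sqrt d)^{-1}]^s\Big\}\subset\mathcal X .
\]
Its parametrization is $2$-Lipschitz. Subdividing the cube shows that $\mathcal M$ satisfies the covering condition with $A=2$.

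\subsection{Proof of Theorem~\ref{thm:main}(a)}
Write $g_T=g_T^{\rm GD}$. Take $V$ from Lemma~\ref{lem:dim} with $\epsilon=1/(n\sqrt\tau)$. This space does not depend on the sample. By \eqref{eq:norm}, $\overline{g_T}$ is within $1/n$ of $\overline V$ on the support of $\rho_x$. Clipping does not increase $\LL_S$, so \eqref{eq:dev} gives
\[
\E\,\varepsilon_{\rm risk}(\overline{g_T})\le2\,\E\big[\LL_S(g_T)-\LL_S(f_\rho)\big]+\frac{C\Lambda^{s/2}\log^{3d}(en\tau\Lambda)}n .
\]
Let $g$ be the approximation of $f_\rho$ from Lemma~\ref{lem:approx}. By \eqref{eq:opt},
\[
\E\big[\LL_S(g_T)-\LL_S(f_\rho)\big]\le\varepsilon_{\rm risk}(g)+\frac{\|g\|_\HK^2}{2\tau}\lesssim\Lambda^{-p}+\frac{B_L}\tau .
\]
Together with \eqref{eq:reduce}, this proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Let $\rho_x$ be the law on $\mathcal M$ under which $u$ is uniform. For any batches, \eqref{eq:norm} places $\overline{g_T}$ in the deterministic set $\mathcal G=\{\overline g:\|g\|_\HK\le\sqrt\tau\}$. For small $\epsilon$, the unit ball of $C^p$ contains at least $\exp(c\epsilon^{-s/p})$ functions that are $\epsilon$-separated in $L^2(\rho_x)$. They are sums of disjoint bumps in $u$, selected by the Varshamov--Gilbert bound \cite[Section 2.6]{tsybakov}.

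Suppose that each of them is within $\epsilon/8$ of $\mathcal G$. Take $V$ from Lemma~\ref{lem:dim} with accuracy $\epsilon/(8\sqrt\tau)$. Then each is within $\epsilon/4$ of $\overline V$. So $\overline V$ contains an $\epsilon/3$-separated set of the same cardinality, and \eqref{eq:pack} gives
\[
\epsilon^{-s/p}\le C\Lambda^{s/2}\log^{3d}(e\tau\Lambda/\epsilon).
\]
Choose $\epsilon=c'\Lambda^{-p/2}\log^{-3dp}(e\tau\Lambda)$. The last inequality implies $(1/c')^{s/p}\le C\log^{3d}(1/c')$, which fails for a small constant $c'$. Hence some $f$ in the unit ball has distance at least $\epsilon/8$ from $\mathcal G$. With noiseless labels $y=f(x)$, every sample gives $\varepsilon_{\rm risk}(\overline{g_T})\ge\epsilon^2/128$. Now apply \eqref{eq:reduce}.\qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}
Let $h=C_3\Lambda^{-1/2}$, with $C_3$ large. If $h>1$, then $\Lambda$ is bounded and the claim follows from $\RR\gtrsim1/n$. Otherwise, choose points $w_1,\dots,w_M\in\mathcal M$ at mutual distance at least $h$, where $M\le n$ and $M\asymp\min\{n,\Lambda^{s/2}\}$.

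\emph{Interpolation.} Given $v\in\R^M$, a sum of disjoint bumps of radius $h/2$ takes the values $v_j$ at the points $w_j$. Its supremum norm is $\|v\|_\infty$, and its $C^p$ norm is at most $Ch^{-p}\|v\|_\infty$. For large $C_3$, Lemma~\ref{lem:approx} gives $g\in\HK$ with
\[
\max_j|g(w_j)-v_j|\le\tfrac12\|v\|_\infty,\qquad\|g\|_\HK\lesssim\sqrt{B_L}\,\|v\|_\infty .
\]
Repeat this on the residual and sum the geometric series. We obtain $g_v\in\HK$ with $g_v(w_j)=v_j$ for all $j$ and $\|g_v\|_\HK^2\lesssim B_L\|v\|_\infty^2$.

\emph{Fitted noise.} Let $\rho_x$ be uniform on $\{w_1,\dots,w_M\}$, and let $y$ be an independent random sign. Then $\rho\in\mathcal P$ and $f_\rho=0$. Let $n_j$ be the number of observations at $w_j$. Let $v_j$ be their mean label, with $v_j=0$ if $n_j=0$. Write $g_T=g_T^{\rm GD}$. By \eqref{eq:opt} and $\tau\ge nB_L$,
\[
\frac1{2n}\sum_jn_j\big(\overline{g_T}(w_j)-v_j\big)^2\le\LL_S(g_T)-\LL_S(g_v)\lesssim\frac1n .
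\]
Restricting to $\mathcal J=\{j:n_j\ge n/(2M)\}$, we get
\[
\|\overline{g_T}\|_\rho^2\ge\frac1{2M}\sum_{j\in\mathcal J}v_j^2-\frac Cn .
\]
Since $\E n_j=n/M\ge1$, the Paley--Zygmund inequality gives $\PP(j\in\mathcal J)\ge1/8$. By the Cauchy--Schwarz inequality,
\[
\E\big[v_j^2\mathbf 1\{j\in\mathcal J\}\big]=\E\big[n_j^{-1}\mathbf 1\{j\in\mathcal J\}\big]\ge\frac{\PP(j\in\mathcal J)^2}{\E n_j}\ge\frac M{64n}.
\]
Thus $\E\,\varepsilon_{\rm risk}(\overline{g_T})\ge M/(256n)-C/n$. Together with \eqref{eq:reduce} and $\RR\gtrsim1/n$, this proves (c).\qed

\end{document}
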